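# Boundary null-controllability for the beam equation with time-dependent structural damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the hinged beam
$$u_{tt}+\Delta^2u-\rho(t)\Delta u_t=0,\qquad x\in(0,\pi),$$
with $\rho>0$, controlled through $u(\pi,t)=f(t)$, $f\in H^2_0(0,T)$. For constant $\rho>2$, null controllability is known to depend on the arithmetic of $\rho$: it can fail, or require a positive minimal time. We ask whether this survives when the damping varies in time.

We prove null controllability in every time when $\rho$ is a polynomial of degree at least two or a non-constant finite trigonometric sum. The same holds for $\rho_0+\varepsilon t$, $\varepsilon\ne0$, unless $\varepsilon$ equals $n^2$ or $n^2/2$ for an integer $n$, in which case exactly one dimension is lost. For every non-constant real analytic $\rho$ other than $2\cos(at+b)$, the null-controllable states form a closed subspace whose codimension is finite and independent of the time interval. One jump between two different constants greater than $2$ also gives null controllability.

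## 1. Introduction

Let $A=-\Delta=-\partial_x^2$ on $(0,\pi)$ with Dirichlet conditions, and let $X^p=D(A^{p/2})$. We study the system
$$
\begin{gathered}
u_{tt}+\Delta^2u-\rho(t)\Delta u_t=0,\qquad x\in(0,\pi),\ t\in(0,T),\\
u(0,t)=u_{xx}(0,t)=u_{xx}(\pi,t)=0,\qquad u(\pi,t)=f(t),\\
u(\cdot,0)=u^0,\qquad u_t(\cdot,0)=u^1,
\end{gathered}\tag{1}
$$
in the state space $\mathcal H=X^3\times X^1$. A state $(u^0,u^1)$ is *null controllable* if some $f\in H_0^2(0,T)$ gives $u(\cdot,T)=u_t(\cdot,T)=0$. The system is null controllable if every state is. It is *approximately controllable* if the states reached from rest by such controls are dense in $\mathcal H$.

Avdonin and Edward [1] treated constant $\rho$. For $\rho\le2$ the system is null controllable in every time. For $\rho=r+1/r>2$, there are fast modes $e^{-rn^2t}$ and slow modes $e^{-m^2t/r}$, which a single control may be unable to distinguish. If $r$ is rational, even approximate controllability fails. Almost every $r$ gives null controllability in every time, but any positive number occurs as the minimal time for a suitable irrational $r$.

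These distinctions require the damping to keep one exact value throughout the motion. It is therefore natural to ask:

> *What remains of the arithmetic obstruction if the damping drifts, oscillates or jumps, however slightly?*

Here $\rho(t)$ is a given coefficient, not an additional control.

### 1.1 Main Results

**Proposition 1.** *Let $\rho$ be measurable and lie between two positive constants. Let $(u^0,u^1)\in\mathcal H$ and $f\in H^2(0,T)$, with $f(0)=f'(0)=0$. Then (1) has a unique solution*
$$u=\frac x\pi f(t)+v,\qquad v\in C([0,T];X^3)\cap C^1([0,T];X^1).$$

**Theorem 1.** *Let $T>0$, and let $\rho$ be positive, non-constant and real analytic on $[0,T]$. Assume that $\rho$ is not of the form $2\cos(at+b)$ with $a,b\in\mathbb R$. (This is automatic if $\rho>2$ somewhere.)*

*A) There is an integer $d(\rho)\geq0$ with the following property. When (1) is posed on any subinterval of $[0,T]$ of positive length, the null-controllable states form a closed subspace of $\mathcal H$ of codimension $d(\rho)$. They have null controls satisfying*
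$$\|f''\|_{L^2}\le C\big(\|u^0\|_{X^3}+\|u^1\|_{X^1}\big),$$
*with $C$ depending on $\rho$ and the subinterval. The closure of the set of states reached from rest also has codimension $d(\rho)$.*

*B) If $\rho$ is a polynomial of degree at least two, or a finite sum $\sum_k c_k\cos(\nu_kt+\theta_k)$ with real parameters, then $d(\rho)=0$.*

*C) Let $\rho=\rho_0+\varepsilon t$ with $\varepsilon\neq0$. Then $d(\rho)=1$ if $\varepsilon\in\{n^2,\ n^2/2:\ n\ge1\}$, and $d(\rho)=0$ otherwise.*

*D) Let $p\neq q$ be positive integers and $t_0>0$. Then $d(\rho)\ge1$ for*
$$\rho(t)=\Big(\frac pq+\frac qp\Big)\tanh\big(pq(t+t_0)\big).$$

For these dampings, approximate and null controllability are thus equivalent, and a positive finite minimal time never occurs. As an example, the beam with $\rho=5/2$ is not approximately controllable in any time. For $0<\varepsilon<1/2$, the beams with $\rho=5/2+\varepsilon t$ and $\rho=5/2+\varepsilon\sin t$ are null controllable in every time. Part D shows that part B does not extend to all analytic functions.

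An abrupt change also removes the obstruction.

**Theorem 2.** *Let $0<T_1<T$. Suppose $\rho=\rho_1$ on $(0,T_1)$ and $\rho=\rho_2$ on $(T_1,T)$, where $\rho_1,\rho_2>2$ and $\rho_1\ne\rho_2$. Then (1) is null controllable.*

Theorem 1 is proved in complex time. The two families of modes behave like $e^{-n^2\sigma_1(t)}$ and $e^{-n^2\sigma_2(t)}$, with $\sigma_1'=r$ and $\sigma_2'=1/r$. For constant $\rho>2$, the functions $\operatorname{Re}\sigma_1$ and $\operatorname{Re}\sigma_2$ have the same level curves. For non-constant $\rho$ these curves cross at points arbitrarily near the real axis, and each family can be measured on an arc where the other is negligible. The finite-dimensional space left undetected is then continued analytically and examined at infinity.

Section 2.1 contains well-posedness and duality, and Section 2.2 describes the modes. Theorem 1 is proved in Sections 2.3 and 2.4, and Theorem 2 in Section 2.5. Two lemmas on lacunary series, which are independent of the rest, are proved in Section 2.6.

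### 1.2 Discussion

The closest earlier work is [1], from which we take the spaces and the lifting $xf/\pi$. Its sequels treat fractional damping and plates [2], [3], and coupled beams [4], with time-independent damping. For two heat equations with different diffusivities and one boundary control, the rational obstruction appears in [5] and the minimal time in [6]; see also [7]. The moment method of these papers rests on a fixed family of exponentials, which (1) does not have.

Rank criteria for parabolic systems with time-dependent matrices are proved in [8] and, with time-dependent diffusion, in [9]. A criterion that tests one spatial frequency at a time cannot decide our problem. Each frequency of (1) is controllable by itself, and the obstruction in part D couples two of them. That time dependence can remove Diophantine conditions is familiar from moving point actuators for the scalar heat equation [10], [11]. We know of no earlier result in which variation of a coefficient removes the condensation obstruction for a fixed boundary control.

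Several of our tools are classical. Lemma 1 is a form of the Liouville–Green approximation [12]. Lemma 2 is a perturbed Fabry gap theorem, proved by Ingham's method [13]. The iteration in Proposition 2 follows the telescoping arguments of [14], [15], and is followed by a compactness–uniqueness argument.

## 2. Materials and Methods

We allow complex states; for real data one takes the real part of the control. We write $\ell^2$ for square-summable sequences, scalar or $\mathbb C^2$-valued, and $\|\cdot\|$ for the norm. The letter $l$ denotes an affine function of $t$.

### 2.1 Well-posedness and duality

**Proof of Proposition 1.** Let $\varphi_n=\sqrt{2/\pi}\sin nx$ and $x/\pi=\sum x_n\varphi_n$, so that $|x_n|=\sqrt{2/\pi}/n$. For $v=u-xf/\pi=\sum v_n\varphi_n$, equation (1) means
$$v_n''+\rho n^2v_n'+n^4v_n=-x_nf''.$$
Set $Z_n=-x_n^{-1}(n^2v_n,v_n')$. The map $(v,v_t)\mapsto Z$ is an isomorphism of $\mathcal H$ onto $\ell^2$, and
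$$Z_n'=-n^2M(\rho)Z_n+(0,f''),\qquad M(\rho)=\begin{pmatrix}0&-1\\1&\rho\end{pmatrix}.$$
Let $W=(W_1,W_2)$ solve the homogeneous equation. The derivative of $|W|^2+2\delta\operatorname{Re}(W_1\overline W_2)$ is
$$-2n^2\big((\rho-\delta)|W_2|^2+\delta|W_1|^2+\delta\rho\operatorname{Re}(W_1\overline W_2)\big).$$
For small $\delta>0$ this is at most $-cn^2|W|^2$. Hence
$$|W(t)|\le Ce^{-cn^2(t-s)}|W(s)|,\qquad s\le t.\tag2$$
Duhamel's formula gives $\sup_t|Z_n(t)|\le C|Z_n(0)|+Cn^{-1}\|f''\|_{L^2}$, so $Z\in C([0,T];\ell^2)$. $\Box$

Put $\beta(t)=\rho(T-t)$. An *adjoint sequence* is a sequence $Y=(Y_n)$, $Y_n=(n^2y_n,y_n')$, with
$$y_n''+\beta n^2y_n'+n^4y_n=0,\qquad\text{that is,}\qquad Y_n'=-n^2M(\beta)Y_n.\tag3$$
Its *observation* is $h=\sum_ny_n'$. Estimate (2) applies to $Y_n$, so this series converges in $L^2(0,T)$ when $Y(0)\in\ell^2$.

Let $J=\operatorname{diag}(-1,1)$ and define the bilinear pairing $[Z,Y]=\sum Z_n\cdot JY_n$. Since $JM$ is symmetric, differentiating $Z_n(t)\cdot JY_n(T-t)$ gives, for $Y(0)\in\ell^2$,
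$$[Z(T),Y(0)]-[Z(0),Y(T)]=\int_0^Tf''(t)h(T-t)\,dt.\tag4$$
The second derivatives of functions in $H^2_0$ are exactly the $L^2$ functions orthogonal to all $l$. By (4) and the Riesz representation theorem, $Z(0)$ has a null control with $\|f''\|_{L^2}\le C_0$ provided that
$$|[Z(0),Y(T)]|\le C_0\|h+l\|_{L^2(0,T)}\qquad\text{for all }Y(0)\in\ell^2\text{ and all }l.\tag5$$

### 2.2 Fast and slow modes

In Sections 2.2–2.4, $\rho$ is as in Theorem 1. Then $\beta$ and all solutions of (3) are holomorphic in a simply connected domain $V\supset[0,T]$.

Where $\beta^2\ne4$, choose locally a root $r$ of $r+1/r=\beta$. The matrix $M(\beta)$ has eigenvalues $r_1=r$ and $r_2=1/r$, with eigenvectors
$$w_1=(r^2-1)^{-1/2}(-1,r),\qquad w_2=(r^2-1)^{-1/2}(-r,1).$$
Differentiation gives $w_1'=-\kappa w_2$ and $w_2'=-\kappa w_1$, where $\kappa=\beta'/(\beta^2-4)$. For $Y_n=c_1w_1+c_2w_2$, equation (3) becomes
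$$c_1'=-n^2r_1c_1+\kappa c_2,\qquad c_2'=-n^2r_2c_2+\kappa c_1.\tag6$$
Let $\sigma_j$ be a primitive of $r_j$, and put $\xi=\sigma_1-\sigma_2$. Each of $\sigma_1,\sigma_2,\xi$ is a local conformal coordinate.

**Lemma 1.** *Suppose $\xi$ maps a region $D$ conformally onto a closed square with a horizontal diagonal, or onto a quadrant $|\arg(\xi-\xi_0)|\le\pi/4$. Suppose $k=\kappa/\xi'$ satisfies $|k|\le K$, and $\int|k||d\xi|\le K$ along every segment in $\xi(D)$. Then for $n^2\ge3K^2$ and $j=1,2$, equation (3) has solutions*
$$E_{j,n}=e^{-n^2\sigma_j}(p_{j,n}w_j+q_{j,n}w_{3-j})$$
*with $|p_{j,n}-1|\le3K^2/n^2$ and $|q_{j,n}|\le3K/n^2$ in $D$.*

*Proof.* By (6), the equations are $p_\xi=kq$ and $q_\xi=\pm n^2q+kp$, with the plus sign for $j=1$. In a square, prescribe $(p,q)=(1,0)$ at the right vertex if $j=1$, and at the left vertex if $j=2$. On a segment from that vertex we have $|d\xi|\le\sqrt2\,|d\operatorname{Re}\xi|$. Variation of parameters along it gives
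$$\max|q|\le\sqrt2Kn^{-2}\max|p|,\qquad\max|p-1|\le K\max|q|.$$
Thus $|p|\le2$, and the bounds follow. For the quadrant, exhaust it by squares and use Montel's theorem. $\Box$

Near any point where $\beta^2\neq4$, and for large $n$, we can therefore write $Y_n=a_{1,n}E_{1,n}+a_{2,n}E_{2,n}$. Uniformly in a fixed neighbourhood,
$$|Y_n|\asymp|a_{1,n}e^{-n^2\sigma_1}|+|a_{2,n}e^{-n^2\sigma_2}|.\tag7$$
For large $N$, the tail $h_N=\sum_{n\ge N}y_n'$ has the form
$$h_N=\gamma_1F_1+\gamma_2F_2,\qquad F_j=\sum_{n\ge N}a_{j,n}e^{-n^2\sigma_j}(1+R_{j,n}),\qquad|R_{j,n}|\le Cn^{-2}.\tag8$$
Here $\gamma_j\neq0$ is the second component of $w_j$, and the $R_{j,n}$ are holomorphic.

### 2.3 Analytic damping

**Proposition 2.** *Let $0<\tau\le T$. For every adjoint sequence with $Y(t)\in\ell^2$ for $0<t\le T$, and every $l$,*
$$\|Y(\tau)\|\le C_\tau\Big(\|h+l\|_{L^2(0,T)}+\|l\|_{L^2(0,T)}+\big\|\big(n^{-1}Y_n(T)\big)_n\big\|\Big).\tag9$$

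*Proof.* By homogeneity, assume the bracket is at most $1$. Gronwall's inequality then gives $|Y_n|\le e^{Cn^2}$ in a fixed complex neighbourhood of $[0,T]$.

Choose $t_*\in(0,\tau)$ with $\beta'(t_*)\ne0$ and $\beta(t_*)\ne2$. Near $t_*$,
$$|\operatorname{Im}(r_2/r_1)(t)|\ge c|\operatorname{Im}t|.\tag{10}$$
Indeed, if $\beta(t_*)>2$, then $r^{-2}$ is real on the real axis and has nonzero derivative. If $0<\beta(t_*)<2$, then $r^{-2}(t_*)$ is not real.

Let $t_0$ be real and close to $t_*$, and let $\eta>0$ be small. The constants below do not depend on $t_0$ or $\eta$. By (2) and Gronwall's inequality on complex segments, there is a constant $K$ such that, for $|t-t_0|\le6\eta$,
$$|Y_n(t)|\le Ce^{-\eta n^2}|Y_n(t_0-K\eta)|,\qquad|Y_n(t_0+K\eta)|\le Ce^{-\eta n^2}|Y_n(t)|.\tag{11}$$

*Step 1: separating the two families.* Set $t_1=t_0+2i\eta$, $N=\lceil\eta^{-2}\rceil$ and
$$m_j=\sup_{n\ge N}\big|a_{j,n}e^{-n^2\sigma_j(t_1)}\big|,$$
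which is finite by (7) and (11).

Along the curve $\sigma_1=\sigma_1(t_1)+is$ we have $\frac d{ds}\operatorname{Re}\sigma_2=-\operatorname{Im}(r_2/r_1)$. In the disc $|t-t_1|\le\eta$, this derivative has one sign and modulus at least $c\eta$, by (10). Hence the curve contains an arc in that disc, of $s$-length $c\eta$, on which
$$\operatorname{Re}\sigma_2\ge\operatorname{Re}\sigma_2(t_1)+c'\eta^2.$$
Apply Lemma 2 on this arc to $F_1=(h_N-\gamma_2F_2)/\gamma_1$, in the coordinate $\sigma_1$. We get
$$m_1\le C\sup_{|t-t_0|\le3\eta}|h_N|+Cm_2\sum_{n\ge N}e^{-c'\eta^2n^2}.$$
The same inequality holds with $m_1,m_2$ interchanged. The last sum tends to zero with $\eta$, so $m_1+m_2\le C\sup|h_N|$.

The modes $n<N$ and the function $l$ contribute at most $e^{C\eta^{-4}}$. By (7) and (11),
$$\|Y(t_0+K\eta)\|\le e^{C\eta^{-4}}\Big(1+\sup_{|t-t_0|\le3\eta}|h+l|\Big).\tag{12}$$

*Step 2: returning to real time.* There is $\theta\in(0,1)$ such that, for $F$ holomorphic in $|t|<6$,
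$$\sup_{|t|\le3}|F|\le C\|F\|_{L^2(-1,1)}^\theta\sup_{|t|<6}|F|^{1-\theta}.$$
This is the two-constants theorem for a primitive of $F$, followed by Cauchy's estimate. Rescale it and apply it to $h+l$, bounding the last factor by (11). With $g(t)=\log^+\|Y(t)\|$, inequality (12) gives
$$g(t_0+K\eta)\le C\eta^{-4}+(1-\theta)g(t_0-K\eta).$$
For $\tau_k=t_*+\delta/k$, with $\delta>0$ small and fixed, this reads
$$g(\tau_k)\le Ck^8+(1-\theta)g(\tau_{k+1}).$$
The sequence $g(\tau_k)$ is bounded, because $Y(t_*)\in\ell^2$. Therefore $g(\tau_1)\le C\sum_kk^8(1-\theta)^{k-1}$, and (2) completes the proof. $\Box$

Call $Y$ *invisible* if there is a nonempty open interval in $(0,T)$ on which $Y(t)\in\ell^2$ and $h$ is affine. For such $Y$ put
$$\omega(t)=\limsup_{n\to\infty}n^{-2}\log|Y_n(t)|,\qquad t\in V.$$
By Gronwall's inequality, the functions $n^{-2}\log|Y_n|$ with $Y_n\not\equiv0$ are locally Lipschitz, uniformly in $n$. So $\omega$ is either continuous or identically $-\infty$, and the series for $h$ converges locally uniformly in $\{\omega<0\}$. Near a point where $\beta^2\ne4$, formula (7) gives
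$$\omega=\max(\omega_1,\omega_2),\qquad\omega_j=\limsup_nn^{-2}\log|a_{j,n}|-\operatorname{Re}\sigma_j.\tag{13}$$

**Proposition 3.** *If $Y$ is invisible, then $\omega<0$ and $h$ is affine in all of $V$.*

*Proof.* By (2), $\omega<0$ on the given interval. Let $\Omega$ be the component of $\{\omega<0\}$ containing it. Then $h$ is affine in $\Omega$. Suppose $t_*\in V\cap\partial\Omega$ and $\beta(t_*)^2\ne4$, so that $\omega(t_*)=0$. There are three cases.

*Case 1: only one of the $\omega_j$, say $\omega_1$, vanishes at $t_*$.* Near $t_*$, the series $F_2$ is holomorphic and $\Omega=\{\omega_1<0\}$. By (8), $F_1$ continues holomorphically across $t_*$. Lemma 2, with $N$ large, shows that $a_{1,n}e^{-n^2\sigma_1(t)}$ is bounded in $n$ for every $t$ near $t_*$. This is false where $\omega_1(t)>0$.

*Case 2: both vanish at $t_*$, and the analytic arcs $\{\omega_j=0\}$ are distinct.* Locally the arcs meet only at $t_*$. By Case 1, a small punctured disc about $t_*$ contains no point of $\partial\Omega$, so it lies in $\Omega$. But $\omega_1$ takes positive values in it.

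*Case 3: both vanish at $t_*$, and the arcs coincide.* Since $t_*\in\partial\Omega$, the functions $\omega_1,\omega_2$ are negative on the same side of the arc. Hence $r_2/r_1>0$ on the arc, and $r$ is real there. Normalize $\sigma_j(t_*)=0$.

If $\psi=\sigma_2\circ\sigma_1^{-1}$ is not a Möbius map, Lemma 3 gives $\omega(t_*)<0$, a contradiction. If $\psi$ is a Möbius map, then $r=\pm(\psi')^{-1/2}$ is an affine function of $\sigma_1$. Thus $dr/d\sigma_1=r'/r$ is constant. On the arc, $r$ is real and $\sigma_1$ is imaginary, so this constant is $ia$ with $a$ real. Then $\beta=2\cos(at+b)$. Since $\beta$ is non-constant and real on $[0,T]$, $b$ is real. This was excluded.

The set $\{\beta^2=4\}$ is discrete, so its complement in $V$ is connected, and hence lies in $\Omega$. The maximum principle for $Y_n$ on small circles gives $\omega<0$ at the remaining points. $\Box$

**Proof of Theorem 1, part A.** Let $\mathcal N$ be the set of invisible sequences. By Proposition 3, it is a vector space whose members have $Y(0)\in\ell^2$ and $h$ affine on $[0,T]$.

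Consider the pairs $(Y,l)$ in Proposition 2 for which the bracket in (9) is finite, and use that bracket as a norm. By (9), a Cauchy sequence converges in $\ell^2$ at each $\tau>0$, and its observations converge locally uniformly in $(0,T]$. So this is a Banach space. By (9) with $\tau=T$, the map $(Y,l)\mapsto\big(l,(n^{-1}Y_n(T))_n\big)$ is compact.

Peetre's lemma states that a bounded operator on a Banach space, bounded below up to a compact term, has finite-dimensional kernel and closed range. It applies to $(Y,l)\mapsto h+l$, whose kernel is isomorphic to $\mathcal N$. Thus $d(\rho):=\dim\mathcal N$ is finite, and
$$\inf_{\widetilde Y\in\mathcal N}\|Y(T)-\widetilde Y(T)\|\le C\|h+l\|_{L^2(0,T)}.$$

If $[Z(0),\widetilde Y(T)]=0$ for all $\widetilde Y\in\mathcal N$, then (5) holds with $C_0=C\|Z(0)\|$. By (4), these $d(\rho)$ independent conditions are also necessary for null controllability. Again by (4), the annihilator of the states reached from rest is $\{\widetilde Y(0):\widetilde Y\in\mathcal N\}$.

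The same argument applies on any subinterval. By Proposition 3 it produces the same space $\mathcal N$, up to a shift of time. $\Box$

### 2.4 Polynomial and trigonometric damping

In parts B and C we can take $V=\mathbb C$. Let $Y\in\mathcal N$. If $\omega$ is finite, it is subharmonic by Fatou's lemma and negative by Proposition 3, hence constant. This contradicts (13). So $\omega\equiv-\infty$, that is,
$$|Y_n(t)|=O(e^{-Ln^2})\qquad\text{for every }L>0\text{ and }t\in\mathbb C.\tag{14}$$

**Proof of part B.** Where $|\beta|$ is large, take $r$ to be the large root and $(r^2-1)^{1/2}\sim r$. There $|\beta'|\le C|\beta|$, so
$$|r_2|+|\kappa|+|w_1-(0,1)|+|w_2+(1,0)|\le C/|\beta|.\tag{15}$$
From a point $t_0$ with $|\beta(t_0)|$ large, follow the curve $dt/ds=\pm i/\beta(t)$, $s\ge0$. We claim that for a suitable sign it goes to infinity, and that
$$\delta(t_0):=\int_0^\infty|\beta(t(s))|^{-2}ds\longrightarrow0\qquad\text{as }|\beta(t_0)|\to\infty.$$

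If $\beta$ is a polynomial of degree $m\ge2$, let $P'=\beta$. Then $P(t(s))=P(t_0)\pm is$, and one of the signs gives $|P|\ge(|P(t_0)|+s)/\sqrt2$. The claim follows because $|\beta|^2\asymp|P|^{2m/(m+1)}$ and $2m/(m+1)>1$.

If $\beta$ is a trigonometric sum with largest frequency $\nu>0$, then $|\beta|\asymp e^{\nu|\operatorname{Im}t|}$ for large $|\operatorname{Im}t|$. In each of these two half-planes, $\frac d{ds}\beta(t(s))=\pm i\beta'/\beta$ is within $\nu/5$ of $\nu$ or of $-\nu$. Choose the direction in which this sign agrees with that of $\operatorname{Re}\beta(t_0)$. A continuity argument gives $|\beta(t(s))|\ge(|\beta(t_0)|+\nu s)/2$. Hence $\delta(t_0)\le C/|\beta(t_0)|$, and the claim is proved.

Along the curve, write $Y_n=c_{1,n}w_1+c_{2,n}w_2$ and $U_n(s)=(e^{\pm in^2s}c_{1,n},\,c_{2,n})$. From (6), (15) and $r_1=\beta-r_2$,
$$|dU_n/ds|\le Cn^2|\beta|^{-2}|U_n|.$$
So $U_n$ has a limit $(a_n,b_n)$ as $s\to\infty$, and
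$$|U_n(s)-U_n(0)|\le\big(e^{Cn^2\delta(t_0)}-1\big)|U_n(0)|.\tag{16}$$
By (14)–(16) and dominated convergence,
$$h(t(s))=\sum_na_ne^{\mp in^2s}+o(1),\qquad\sum_n|a_n|<\infty.$$
The affine function $h$ is thus bounded on an unbounded curve, so it is constant. Averaging against $e^{\pm in^2s}$ gives $a_n=0$ for every $n$.

Now fix $n$. Letting $s\to\infty$ in (16) and using (15), we obtain
$$|y_n'(t_0)|\le C_n\big(\delta(t_0)+|\beta(t_0)|^{-1}\big)|y_n(t_0)|\tag{17}$$
whenever $|\beta(t_0)|$ is large enough. Suppose $y_n\not\equiv0$. Then $y_n$ does not vanish at these points, since its zeros are simple.

In the polynomial case, (17) shows that $y_n'/y_n$ is rational and vanishes at infinity. So $y_n$ is a polynomial. It cannot be a nonzero constant, by (3). If it is non-constant, the term $\beta n^2y_n'$ in (3) has higher degree than the others, which is again impossible.

In the trigonometric case, (17) gives $|y_n'/y_n|\le C_ne^{-\nu|\operatorname{Im}t|}$ for $|\operatorname{Im}t|\ge H$, say. Join two points of the same half-plane by two vertical segments and a distant horizontal one. Integration shows that $y_n$, and hence $Y_n$, is bounded in both half-planes. Since $\beta$ is bounded for $|\operatorname{Im}t|\le H$, Gronwall's inequality on vertical segments bounds $Y_n$ there too. By Liouville's theorem $y_n$ is constant, contradicting (3).

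Thus $\mathcal N=\{0\}$. $\Box$

**Proof of part C.** After a translation, $\beta=-\varepsilon t$. Take $r$ as above. In a sector at infinity,
$$\sigma_2=-\varepsilon^{-1}\log t+\text{const}+o(1),\qquad\xi=-\varepsilon t^2/2+O(\log|t|),\qquad k=O(|\xi|^{-3/2}).$$
For large $\xi_0>0$, Lemma 1 therefore applies in a region $D$ mapped onto the quadrant with vertex $\xi_0$, with $K$ as small as we wish. So $Y_n=a_{1,n}E_{1,n}+a_{2,n}E_{2,n}$ in $D$ for all $n\ge1$, and the coefficients decay as in (14). Also $\operatorname{Re}\sigma_1\ge c|t|^2$ for large $t\in D$.

The sum $Q=\sum y_n$ has derivative $h$, so it is a polynomial of degree at most two. Taking first components, we find as $t\to\infty$ in $D$ that
$$S(t):=\sum_nn^{-2}a_{2,n}e^{-n^2\sigma_2}(1+\widetilde R_n)=-(1+o(1))Q(t)+O(e^{-c|t|^2}),\tag{18}$$
with $\widetilde R_n$ holomorphic and $|\widetilde R_n|\le1/(10n^2)$. For each $n$, $|e^{-n^2\sigma_2}|\asymp|t|^{n^2/\varepsilon}$.

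Suppose some $a_{2,n}$ is nonzero. If $\varepsilon<0$, the first nonzero term dominates $S$.

If $\varepsilon>0$, let $t\to\infty$ with $\xi(t)$ real. The set $\sigma_2(D)$ contains a disc of fixed radius about $\sigma_2(t)$. For fixed $N$, (18) bounds the tail $n\ge N$ of $S$ by a fixed power of $|t|$. When $N$ is large enough, Lemma 2 bounds each term of the tail by the same power. Hence only finitely many $a_{2,n}$ are nonzero, and the last nonzero term dominates.

In both cases $|S|\asymp|t|^{n_1^2/\varepsilon}$ for some $n_1$ with $a_{2,n_1}\ne0$. By (18),
$$n_1^2/\varepsilon\in\{1,2\}.\tag{19}$$

Suppose instead that all $a_{2,n}$ vanish. Then $h\to0$ in $D$, so $h\equiv0$. A first nonzero $a_{1,n}$ would give the dominant term of $h$, so $Y=0$.

Thus $\mathcal N=\{0\}$ unless (19) has a solution. That solution is unique, since $\sqrt2$ is irrational, and we have shown that $Y\mapsto a_{2,n_1}$ is injective on $\mathcal N$. So $d(\rho)\le1$. Finally, (3) has the solution $y_n=t$ if $\varepsilon=n^2$, and $y_n=t^2-2/n^4$ if $\varepsilon=n^2/2$. Both have affine derivative, so $d(\rho)=1$ in these cases. $\Box$

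**Proof of part D.** Let $y=\sinh\big(pq(t-T-t_0)\big)$. Then $y''=p^2q^2y$ and $\beta y'=-(p^2+q^2)y$, so
$$y''+\beta n^2y'+n^4y=(n^2-p^2)(n^2-q^2)y.$$
Take $y_p=y$, $y_q=-y$, and all other $y_n=0$. This nonzero adjoint sequence has $h=0$. $\Box$

### 2.5 Damping with one jump

**Proof of Theorem 2.** Let $Y(0)\in\ell^2$ and $t_1=T-T_1$. Let $I$ be either $(0,t_1)$ or $(t_1,T)$, and let $r>1$ correspond to the value of $\beta$ on $I$. Write
$$Y_n(t_1)=a_n(-1/r,1)+b_n(-r,1).$$
Then on $I$,
$$h=\sum_n\big(a_ne^{-rn^2(t-t_1)}+b_ne^{-n^2(t-t_1)/r}\big).$$
A slow mode can be confused only with a fast mode of lower index, and we use this to argue by descent.

Put $\delta=(1-1/r)/2$ and $E(z)=\sin(\pi\sqrt z)/(\pi\sqrt z)$. Given $m\ge1$, there is at most one integer $k\ge1$ with $|k-m/r|<\delta$, and it satisfies $k\le(1-\delta)m$. Define
$$\Psi_m(z)=z^2\,\frac{E(rz)}{z-m^2/r}\cdot\frac{E(z/r)}{z-rk^2}.$$
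If there is no such $k$, omit the last denominator and the term in $a_k$ below. These functions are entire, and uniformly in $m$,
$$|\Psi_m(z)|\le Ce^{C\sqrt{|z|}},\qquad|\Psi_m(m^2/r)|\ge c.$$
The lower bound follows from $|E'(m^2)|=1/(2m^2)$ and $|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)$.

Take $\chi\ge0$ of Gevrey class $3/2$ with support $\overline I$, and let $G(z)=\int\chi(t)e^{-z(t-t_1)}dt$. Then $|G(iy)|\le Ce^{-c|y|^{2/3}}$. For $x\ge0$ we have $|(\log G)'(x)|\le T$, and $G(x)\ge c_\eta e^{-\eta x}$ for every $\eta>0$.

By the Paley–Wiener theorem, $\Psi_mG=\int_Ig_m(t)e^{-z(t-t_1)}dt$ with $\|g_m\|_{L^2}\le C$. The zeros of $\Psi_m$ give
$$\int_Ig_m(h+l)\,dt=b_m\,(\Psi_mG)(m^2/r)+a_k\,(\Psi_mG)(rk^2).$$
Since $|rk^2-m^2/r|\le Cm$, it follows that
$$|b_m|\le C_\eta e^{\eta m^2}\|h+l\|_{L^2(0,T)}+e^{Cm}|Y_k(t_1)|.$$

The two intervals have different values of $r$. Their coefficients $b_m$ are therefore two independent linear functionals of $Y_m(t_1)\in\mathbb C^2$. So, for some $\vartheta<1$,
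$$|Y_m(t_1)|\le C_\eta e^{\eta m^2}\|h+l\|_{L^2(0,T)}+e^{Cm}\max_{1\le k\le\vartheta m}|Y_k(t_1)|,$$
where an empty maximum is zero. We have $e^{Cm-\eta(1-\vartheta^2)m^2}\le1/2$ for all but finitely many $m$. Induction then gives $|Y_m(t_1)|\le C_\eta'e^{\eta m^2}\|h+l\|_{L^2(0,T)}$. For small $\eta$, estimate (2) yields $\|Y(T)\|\le C\|h+l\|_{L^2(0,T)}$, and (5) holds for every state. $\Box$

### 2.6 Lacunary series

**Lemma 2.** *Let $Q$ be an open disc, $U=Q+i[-\eta,\eta]$, and $N\ge4/\eta$. Let $F$ and $R_n$ be holomorphic in $U$, with $\sum_{n\ge N}\sup_U|R_n|\le1/4$. Suppose*
$$F(z)=\sum_{n\ge N}a_ne^{-n^2z}(1+R_n(z)),$$
*with absolute convergence, on a nonempty set $U\cap\{\operatorname{Re}z>x_0\}$. Then for every $z\in Q$,*
$$\sup_{n\ge N}|a_ne^{-n^2z}|\le2\max_{|s|\le\eta}|F(z+is)|.$$

*Proof.* Let $\chi(s)=\eta^{-1}(1-|s|/\eta)_+$. It has integral $1$, and $|\widehat\chi(y)|\le4/(\eta y)^2$. For $m,n\ge N$ set
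$$G_m(z)=\int\chi(s)e^{im^2s}F(z+is)\,ds,\qquad B_{mn}(z)=\int\chi(s)e^{i(m^2-n^2)s}\big(1+R_n(z+is)\big)\,ds.$$
Since $|m^2-n^2|\ge2N|m-n|$, the norm of $B(z)-I$ on $\ell^\infty$ is at most $\pi^2/(3\eta^2N^2)+1/4\le1/2$. So $B^{-1}G$ is holomorphic in $Q$, with norm at most $2\max_s|F(z+is)|$. Its $n$th component equals $a_ne^{-n^2z}$ when $\operatorname{Re}z>x_0$, and hence throughout $Q$. $\Box$

The second lemma shows that two such series with a common boundary cannot cancel each other's singularities, outside one exceptional case.

**Lemma 3.** *In a neighbourhood of $t_*$, let $\sigma_j,\gamma_j,R_{j,n}$ be holomorphic, with $\sigma_j(t_*)=0$, $\sigma_j'\neq0$, $\gamma_j\ne0$ and $|R_{j,n}|\le Cn^{-2}$. Suppose that:*

*(i) $\{\operatorname{Re}\sigma_1>0\}=\{\operatorname{Re}\sigma_2>0\}$ near $t_*$, and $\psi=\sigma_2\circ\sigma_1^{-1}$ is not a Möbius map;*

*(ii) $\limsup_n n^{-2}\log|a_{j,n}|\le0$ for $j=1,2$;*

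*(iii) the function $h_N$ defined by (8) continues holomorphically to a neighbourhood of $t_*$.*

*Then $a_{j,n}=O(e^{-cn^2})$ for some $c>0$.*

Möbius maps must be excluded here, because of Jacobi's identity
$$\sum_{n\in\mathbb Z}e^{-n^2\sigma}=\sqrt{\pi/\sigma}\sum_{n\in\mathbb Z}e^{-\pi^2n^2/\sigma}.$$

*Proof.* We may increase $N$ freely. Write $\psi(is)=i\phi(s)$, so that $\phi$ is real and $\phi'>0$.

Choose two points $\tau_1,\tau_2$ near $t_*$ on the common boundary, at which $\psi'$ takes different values and neither $\psi''$ nor the Schwarzian derivative of $\psi$ vanishes. The map $\psi^{-1}$ has the same properties at these points. Let $\mu$ lie strictly between the two values of $\psi'$, and write $\sigma_j(\tau_j)=is_j$.

Fix $\chi\in C_c^\infty(-1,1)$ with integral $1$, and put $\chi_j(s)=\eta^{-1}\chi((s-s_j)/\eta)$. For $|z|\le\eta$, let $z_1=z$ and $z_2=\mu z$. For $m,n\ge N$ define
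$$\mathbf a_{j,n}(z)=a_{j,n}e^{-n^2z_j},\qquad G_{j,m}(z)=\int\chi_j(s)e^{im^2s}\,\frac{h_N}{\gamma_j}\big(\sigma_j^{-1}(z_j+is)\big)\,ds.$$
By (iii) and Bessel's inequality, $G$ is bounded and holomorphic with values in $\ell^2$ when $\eta$ is small. Substituting (8) term by term defines a $2\times2$ block matrix $B(z)$, with entries holomorphic in $z$, such that $G=B\mathbf a$ for $\operatorname{Re}z>0$.

Let $\mathbb D=\{|z|\le\eta,\ \pm\operatorname{Re}z\ge0\}$, with the plus sign if $\psi'$ is larger at $\tau_1$ than at $\tau_2$, and the minus sign otherwise.

*Step 1. If $\eta$ is small and then $N$ is large, $\|B(z)-I\|_{\ell^2\to\ell^2}\le1/2$ on $\mathbb D$.*

Write
$$\psi(z+is)-\mu z=(\operatorname{Re}z)\,p_z(s)+i\phi_z(s).$$
The real functions $p_z,\phi_z$ are smooth in $(z,s)$, with $p_0=\phi'-\mu$ and $\phi_0=\phi$. On a fixed small interval $I_0$ about $s_1$ we have $(\operatorname{Re}z)p_z\ge c|\operatorname{Re}z|$ for $z\in\mathbb D$. The corresponding inequality holds for $\psi^{-1}(\mu z+is)-z$ near $s_2$, by the choice of $\mu$.

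All exponentials in the entries of $B$ therefore have modulus at most $1$. By Bessel's inequality in each column, the terms containing $R_{j,n}$ have Hilbert–Schmidt norm $O_\eta(N^{-3/2})$, and we discard them. The diagonal blocks are then $I+O_\eta(N^{-2})$, by the row and column sums used in Lemma 2.

The two remaining blocks are treated alike. One has entries
$$\int g_n(s)e^{i(m^2s-n^2\phi_z(s))}ds,\qquad g_n=\chi_1\frac{\gamma_2}{\gamma_1}e^{-n^2(\operatorname{Re}z)p_z},$$
where $|g_n^{(k)}|\le C_k\eta^{-1-k}$ uniformly in $n$ and $z\in\mathbb D$. On $I_0$ we have $\phi_z''\ne0$. Define $S(v)\in I_0$ by $\phi_z'(S(v))=v^2$, for those $v>0$ for which this is possible.

By stationary phase with parameter $n^2$ [16, Theorem 7.7.5], the entry equals $L_{mn}+O_\eta((m+n)^{-2})$, where
$$L_{mn}=\frac{c_0}{n}\,\frac{g_n(S)}{|\phi_z''(S)|^{1/2}}\,e^{i\Phi(m,n)},\qquad\Phi(m,n)=m^2S-n^2\phi_z(S),\qquad S=S(m/n).$$
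When $S(m/n)$ is undefined, the same holds with $L_{mn}=0$, by integration by parts. The remainder has Hilbert–Schmidt norm $O_\eta(N^{-1})$, so it remains to estimate $L$.

We have $\partial_m\Phi=2mS(m/n)$. Thus $\partial_m^2\Phi=\Theta(m/n)$, where $\Theta=2(vS)'$. Put $P=(\phi_z')^{-1/2}$. Then $P(S(v))=1/v$, which gives
$$\Theta'(v)=-\frac{2P''(S)}{v^3P'(S)^3}.$$
The Schwarzian derivative of $\phi_z$ is $-2P''/P$. Hence $|\Theta'|\asymp1$ if $I_0$ and $z$ are small.

Now consider $(L^*L)_{nn'}=\sum_m\overline{L_{mn}}L_{mn'}$. Because of the support of $\chi_1$, this vanishes unless $|n-n'|\le C\eta n$, and $m$ runs over an interval of length at most $C\eta n$. The amplitude has supremum and total variation in $m$ at most $C(\eta n)^{-2}$. The second derivative of the phase has size
$$|\Theta(m/n')-\Theta(m/n)|\asymp|n-n'|/n.$$
These constants do not depend on $\eta$.

Van der Corput's estimate [17, Theorem 2.2] states that if $f$ is real and $|f''|\asymp\lambda\le1$ on an interval $I$, then
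$$\Big|\sum_{m\in I}e^{if(m)}\Big|\le C\big(|I|\lambda^{1/2}+\lambda^{-1/2}\big).$$
With summation by parts, it gives for $n\ne n'$
$$|(L^*L)_{nn'}|\le\frac C{(\eta n)^2}\bigg(\eta^{3/2}n+\Big(\frac n{|n-n'|}\Big)^{1/2}\bigg).$$
Also $(L^*L)_{nn}=O_\eta(1/n)$. Summing over $|n-n'|\le C\eta n$ and applying Schur's test,
$$\|L\|^2\le C\eta^{1/2}+O_\eta(N^{-1}).$$
This proves Step 1.

*Step 2. The coefficients are square summable.* Label $\tau_1,\tau_2$ so that $\mathbb D$ is the right half-disc. For $0<x\le\eta$, Step 1 gives $\|\mathbf a(x)\|\le2\|G(x)\|\le C$. Letting $x\to0$, we find $(a_{j,n})\in\ell^2$.

Each $\sum_n a_{j,n}e^{-n^2\sigma_j}$ is now a function of $e^{-\sigma_j}$ in the Hardy space of the disc, and the series containing $R_{j,n}$ converge uniformly up to the boundary. Taking nontangential limits, we see that (8) holds in $L^2$ on the common boundary.

*Step 3. Crossing the boundary.* Interchange $\tau_1$ and $\tau_2$ and repeat the construction, so that $\mathbb D$ is the left half-disc. By Step 2, $G=B\mathbf a$ on its vertical diameter.

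Each column of $B(z)$ is continuous in $\ell^2$, by Bessel's inequality. With Step 1, this shows that $B(z)$ and $B(z)^{-1}$ are strongly continuous on $\mathbb D$ and holomorphic in its interior. Each component of $B^{-1}G$ agrees on the diameter with the entire function $\mathbf a_{j,n}$, and therefore agrees with it on all of $\mathbb D$. In particular $\mathbf a(-\eta)\in\ell^2$, which proves the lemma. $\Box$

## 3. Conclusions

The arithmetic obstruction of the overdamped beam disappears under a non-constant polynomial or trigonometric damping, and under a single jump between overdamped values. Among non-constant polynomials, the only loss is one dimension at the slopes $n^2$ and $n^2/2$. For the analytic dampings of Theorem 1, at most finitely many dimensions are lost, and a longer control time recovers none of them.

Three questions are left open. We have not estimated the control cost, either as $T\to0$ or as $\rho$ approaches a constant. We do not know whether Theorem 1 holds for $\rho=2\cos(at+b)$, where Lemma 3 is unavailable. Finally, the examples in part D have complex poles, and we do not know whether a non-constant entire damping other than those of part C can have $d(\rho)>0$.
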